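# Sample Complexity of Soft-Thresholded Linear Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch $L_1$ methods for policy evaluation tolerate very large numbers of irrelevant features. We determine how much of this tolerance survives in L1TD, the online algorithm that soft-thresholds its weights after every temporal difference update. We consider on-policy problems with bounded rewards and $k$ bounded features whose second moment matrix has eigenvalues at most one. The discount, the penalty and the target accuracy are held fixed. With independent transitions, $O(k^{3/5})$ samples suffice to bring the root mean square distance of the iterates from the regularized fixed point below the target. We then construct a rapidly mixing process with orthogonal features on which, for a small enough penalty and target, every predetermined non-increasing step size sequence needs $\Omega(k^{3/5})$ samples to produce even one accurate iterate. Along a trajectory of the same process, such sequences need $\Omega(k)$ samples, which is tight up to a logarithm. The companion algorithm L1TDAlt solves this example with $O(\log k)$ samples.

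## 1 Introduction

Much of the appeal of $L_1$ regularization lies in its tolerance of irrelevant features. Kolter and Ng [7] brought this idea to policy evaluation with the $L_1$ regularized linear fixed point and the batch algorithm LARS-TD. Ghavamzadeh et al. [5] proved error bounds for the batch solution in which the number of features, $k$, appears only through its logarithm.

Painter-Wakefield and Parr [13] proposed two online algorithms with the same fixed point. **L1TD** follows each temporal difference (TD) update with soft-thresholding. **L1TDAlt** accumulates the updates in a second vector, and thresholds that vector to obtain the weights. Their convergence theorem is asymptotic, and concerns L1TDAlt with independent transitions. Their experiments use trajectories, and in them the two algorithms are hard to tell apart.

One might hope to improve these results to a guarantee, logarithmic in $k$, that covers both algorithms and both kinds of data. The standard analyses of soft-thresholded stochastic updates [4, 8] do not supply one. They depend on the squared Euclidean norm of the feature vector, and so ask for order $k$ samples.

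In this paper we show that no logarithmic guarantee exists for L1TD, and we find the correct exponents. We assume bounded rewards and features, a second moment matrix with eigenvalues at most one, and fixed discount, penalty, accuracy, confidence and mixing time. The numbers of samples are then as follows, where $M_k$ is the example built in section 4.

| Algorithm and data | Sufficient | Necessary on $M_k$ |
|---|---|---|
| L1TD, independent transitions | $O(k^{3/5})$ | $\Omega(k^{3/5})$ |
| L1TD, one trajectory | $O(k\log k)$ | $\Omega(k)$ |
| L1TD, one trajectory with most transitions discarded | $O(k^{3/5}\log k)$ | |
| L1TDAlt on $M_k$, either kind of data | $O(\log k)$ | |

The upper bounds control the root mean square error over the run. The lower bounds apply to every iterate and every predetermined non-increasing step size sequence, provided the penalty and the accuracy are below certain constants.

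Thresholding therefore gains a polynomial factor over the standard analysis when transitions are independent. That gain can disappear along a trajectory, even when the chain mixes in a constant number of steps.

## 2 Background and Notation

In this section we state our assumptions and recall the fixed point and the two algorithms. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1 Markov Reward Processes

Let $(S,P,R,\gamma)$ be a Markov reward process with $0\le\gamma<1$ and stationary distribution $\sigma$. Put $\Sigma=\mathrm{diag}(\sigma)$ and $\|f\|_\sigma^2=f^T\Sigma f$. Values are approximated by $\Phi w$, where row $s$ of $\Phi$ is the feature vector $\varphi(s)\in\mathbb R^k$.

**Assumption 1** *The chain is finite, irreducible and aperiodic. From every state, its law after $t$ steps is within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\sigma$ in total variation, where $t_{\rm mix}$ is a positive integer.*

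**Assumption 2** *For all $s$ and $i$, $|R(s)|\le1$ and $|\varphi_i(s)|\le1$. Moreover, $\Phi^T\Sigma\Phi\preceq I$.*

The last condition holds, for example, whenever the features are orthogonal and bounded by one. It does not require linear independence.

The learner observes transitions $(s_t,r_t,s_t')$, with $r_t=R(s_t)$ and $s_t'\sim P(\cdot|s_t)$. Under *independent sampling* the transitions are i.i.d. with $s_t\sim\sigma$. Under *trajectory sampling*, $s_0\sim\sigma$ and $s_{t+1}=s_t'$.

### 2.2 The Regularized Fixed Point

Let $A=\Phi^T\Sigma(\gamma P-I)\Phi$, $b=\Phi^T\Sigma R$ and $g(w)=Aw+b$. Assumption 2 and the inequality $\|Pf\|_\sigma\le\|f\|_\sigma$ give

$$\|b\|\le1,\qquad \|Ay\|\le2\|\Phi y\|_\sigma\le2\|y\|,\qquad y^TAy\le-(1-\gamma)\|\Phi y\|_\sigma^2. \tag{1}$$

For $\beta>0$, an $L_1$ *regularized linear fixed point* is a vector $w^*$ such that $|g_i(w^*)|\le\beta$ for all $i$, and $g_i(w^*)=\beta\,\mathrm{sgn}(w_i^*)$ whenever $w_i^*\ne0$. Such a vector exists, and $\Phi w^*$ is unique [5, 13]. Since

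$$\beta\|w^*\|_1=g(w^*)^Tw^*\le\|\Phi w^*\|_\sigma-(1-\gamma)\|\Phi w^*\|_\sigma^2,$$

we have $\|w^*\|\le\|w^*\|_1\le W$, where $W=1/(4\beta(1-\gamma))$.

### 2.3 The Online Algorithms

The soft-threshold operator $\Psi_\nu$ replaces each coordinate $x$ by the point of $[x-\nu,x+\nu]$ nearest to zero. It is non-expansive in each coordinate. For every $\alpha>0$ we have $w^*=\Psi_{\alpha\beta}(w^*+\alpha g(w^*))$ [13, Lemma 1].

Write $\varphi_t=\varphi(s_t)$ and $\delta_t(w)=r_t+\gamma\varphi(s_t')^Tw-\varphi_t^Tw$. Both algorithms start from zero. L1TD performs

$$w_{t+1}=\Psi_{\alpha_t\beta}\big(w_t+\alpha_t\delta_t(w_t)\varphi_t\big),$$

and L1TDAlt performs

$$v_{t+1}=v_t+\alpha_t\big(w_t+\eta\,\delta_t(w_t)\varphi_t-v_t\big),\qquad w_{t+1}=\Psi_{\eta\beta}(v_{t+1}).$$

We measure a run of length $N$ by

$$\mathrm{Err}_N=\Big(\frac1N\sum_{t<N}\|\Phi w_t-\Phi w^*\|_\sigma^2\Big)^{1/2}.$$

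This bounds the error of both the best iterate and the average iterate.

## 3 Upper Bounds

In this section we analyze L1TD with a constant step size $\alpha=L/N$, where $L$ is a large constant.

We begin with an informal account of the exponent. An irrelevant weight typically has size about $\alpha$, so the irrelevant weights together have squared norm about $\rho=\alpha^2k$. Sampling noise multiplies this squared norm by about $1+\rho$ per step, while thresholding subtracts at most about $\sqrt\rho$ from the norm. Once the norm exceeds $1/\sqrt\rho$, the noise wins. A single TD error of size $1/\rho$ is enough to get there, and Chebyshev's inequality allows such an error to have probability $\rho^3$. Learning takes $1/\alpha$ steps, so we need $\rho^3/\alpha=\alpha^5k^3$ to be small.

### 3.1 The Noise-Free Iteration

Let $\bar w_0=0$ and $\bar w_{t+1}=\Psi_{\alpha\beta}(\bar w_t+\alpha g(\bar w_t))$.

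**Lemma 1** *Suppose assumptions 1 and 2 hold and $\alpha=L/N\le(1-\gamma)/4$. Then*

$$\frac1N\sum_{t<N}\|\Phi\bar w_t-\Phi w^*\|_\sigma^2\le\frac{W^2}{(1-\gamma)L}.$$

*There is a set $J$ of at most $4(1+2L)^2/\beta^2$ coordinates such that $|g_i(\bar w_t)|\le\beta/2$ and $\bar w_{t,i}=0$ for all $i\notin J$ and $t\le N$. Also, $\|\bar w_t\|_1\le2L(1+2L)/\beta$ for $t\le N$.*

PROOF By (1),

$$\|(I+\alpha A)y\|^2\le\|y\|^2-\alpha(1-\gamma)\|\Phi y\|_\sigma^2. \tag{2}$$

Taking $y=\bar w_t-w^*$, using non-expansiveness and summing over $t$ proves the first claim.

By (2), the increments $\Delta_t=\bar w_{t+1}-\bar w_t$ satisfy $\|\Delta_t\|\le\|\Delta_0\|\le\alpha$. Hence $\|\bar w_t\|\le L$. Let $h_i=|b_i|+\sum_{t<N}|(A\Delta_t)_i|$. Then $|g_i(\bar w_t)|\le h_i$ and $\|h\|\le1+2L$, so $J=\{i:h_i>\beta/2\}$ satisfies the size bound. Coordinates outside $J$ remain zero by induction. Finally, $\|\bar w_t\|_1\le L\sqrt{|J|}$. □

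### 3.2 Independent Samples

**Theorem 1** *Fix $\gamma\in[0,1)$, $\beta>0$, $\varepsilon>0$ and $\omega\in(0,1)$. There are constants $L$ and $C_*$, depending only on these, with the following property. Under assumptions 1 and 2 and independent sampling, for every $N\ge C_*k^{3/5}$, L1TD with $\alpha=L/N$ satisfies $\mathrm{Err}_N\le\varepsilon$ with probability at least $1-\omega$.*

PROOF Choose $L$ so that the first bound in lemma 1 is at most $\varepsilon^2/4$. Put $e_t=w_t-\bar w_t$. It suffices to show that $\sum_{t<N}\|e_t\|^2\le N\varepsilon^2/4$ with probability at least $1-\omega$. Below, $C$ denotes constants depending only on $\gamma,\beta,L$, and $E_t$ conditions on the first $t$ transitions. By enlarging $C_*$ we may take $\alpha$ as small as needed.

*An auxiliary sequence.* Let $y_0=0$ and

$$y_{t+1}=\Psi_{\alpha\beta}\big(y_t+\alpha[\delta_t(w_t)\varphi_t-Ae_t]\big).$$

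The bracket has conditional mean $g(\bar w_t)$. With $d_t=y_t-\bar w_t$, inequalities (1) and (2) give

$$\|w_{t+1}-y_{t+1}\|\le\|(I+\alpha A)(w_t-y_t)+\alpha Ad_t\|\le\|w_t-y_t\|+2\alpha\|d_t\|.$$

Thus $\|e_t\|\le\|d_t\|+2\alpha\sum_{j<t}\|d_j\|$. By Cauchy-Schwarz, for every $n\le N$,

$$\sum_{t<n}\|e_t\|^2\le(1+2L)^2\sum_{t<n}(U_t+Z_t), \tag{3}$$

where $U_t=\sum_{i\in J}d_{t,i}^2$ and $Z_t=\sum_{i\notin J}y_{t,i}^2$.

Lemma 1 provides a constant $K$ such that $|\delta_t(\bar w_t)|+\beta\le K$. Define

$$Q_t=|\delta_t(w_t)-\delta_t(\bar w_t)|+2\|e_t\|.$$

Both $s_t$ and $s_t'$ have law $\sigma$, so $E_tQ_t^2\le16\|e_t\|^2$. Non-expansiveness gives $|d_{t+1,i}|\le|d_{t,i}+\alpha(\delta_t(w_t)\varphi_{t,i}-g_i(w_t))|$. The added term has mean zero and $|J|\le C$, so

$$E_tU_{t+1}\le U_t+C\alpha^2(1+\|e_t\|^2). \tag{4}$$

*A cubic potential.* For the remaining coordinates we use $V_t=\sum_{i\notin J}|y_{t,i}|^3$. Set

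$$\lambda=\frac{\beta}{640(1+2L)^2},\qquad D=\frac{\lambda}{\alpha^2k},\qquad \bar V=\frac{\lambda^3}{\alpha^3k^2}.$$

Fix $i\notin J$, write $y=y_{t,i}$, and let

$$a=\alpha\big(\delta_t(w_t)\varphi_{t,i}-(Ae_t)_i-\beta\,\mathrm{sgn}(y)\big).$$

The definition of $\Psi$ gives $|y_{t+1,i}|\le|y+a|$. We also have $|a|\le\alpha(K+Q_t)$, and $y|y|E_ta\le-\alpha\beta y^2/2$ by lemma 1. Taylor's theorem gives $|y+a|^3\le|y|^3+3y|y|a+3|y|a^2+|a|^3$. Therefore

$$|y_{t+1,i}|^3\,\mathbf 1\{Q_t\le D\}\le|y|^3+3y|y|a+3|y|a^2+4\alpha^3(K^3+DQ_t^2).$$

This also holds when $Q_t>D$, because $y^2+3ya+3a^2\ge0$.

Let $\tilde V_0=0$, $\tilde V_{t+1}=V_{t+1}\mathbf 1\{Q_t\le D\}$ and $Y_t=\sum_{i\notin J}|y_{t,i}|$. Summing over $i\notin J$ and taking expectations,

$$E_t\tilde V_{t+1}\le V_t-\tfrac32\alpha\beta Z_t+6\alpha^2Y_t(K^2+16\|e_t\|^2)+4\alpha^3k(K^3+16D\|e_t\|^2).$$

We bound $Y_t$ in two ways. First, $Y_t\le\sqrt{kZ_t}$, so $6\alpha^2K^2Y_t\le\frac12\alpha\beta Z_t+C\alpha^3k$. Second, $Y_t\le k^{2/3}V_t^{1/3}\le\lambda/\alpha$ whenever $V_t\le\bar V$. In that case

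$$E_t\tilde V_{t+1}\le V_t-\alpha\beta Z_t+160\lambda\alpha\|e_t\|^2+C\alpha^3k. \tag{5}$$

*Stopping.* Let $\tau$ be the first $t\ge1$ with $V_t>\bar V$ or $Q_{t-1}>D$, or $N$ if that comes sooner. For $t<\tau$ we have $\tilde V_t=V_t\le\bar V$. Put $\mathcal E=E\sum_{t<\tau}\|e_t\|^2$, which is finite. Summing (5) and (4) up to $\tau$, and using $\alpha N=L$, we obtain

$$E\tilde V_\tau+\alpha\beta\,E\sum_{t<\tau}Z_t\le160\lambda\alpha\mathcal E+C\alpha^2k,$$

$$E\sum_{t<\tau}U_t\le\sum_{t<N}EU_{\min(t,\tau)}\le C(1+\alpha\mathcal E).$$

Substitution in (3) gives $\mathcal E\le\mathcal E/4+C(\alpha k+1+\alpha\mathcal E)$. For small $\alpha$ it follows that

$$\mathcal E\le C(\alpha k+1),\qquad E\tilde V_\tau\le C\alpha(\alpha k+1).$$

If $\tau<N$, then either $Q_t>D$ for some $t<\tau$, or $\tilde V_\tau>\bar V$. By Markov's inequality,

$$\Pr(\tau<N)\le\frac{16\mathcal E}{D^2}+\frac{E\tilde V_\tau}{\bar V}\le C(\alpha^5k^3+\alpha^4k^2),$$

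$$\Pr\Big(\sum_{t<\tau}\|e_t\|^2>\frac{N\varepsilon^2}4\Big)\le\frac{C(\alpha^2k+\alpha)}{\varepsilon^2}.$$

Since $\alpha\le(L/C_*)k^{-3/5}$, both probabilities are at most $\omega/2$ when $C_*$ is large. □

### 3.3 Samples from a Trajectory

Theorem 1 can be applied to a trajectory by the familiar device of discarding data (see Nagaraj et al. [11]).

**Corollary 1** *Fix $\gamma,\beta,\varepsilon,\omega$, let $k\ge2$, and let assumptions 1 and 2 hold. Run on suitably spaced transitions from a trajectory of length $O(t_{\rm mix}k^{3/5}\log k)$, L1TD attains error $\mathrm{Err}_N\le\varepsilon$ over its $N$ updates with probability at least $1-\omega$.*

PROOF Take $N=\lceil C_*k^{3/5}\rceil$ from theorem 1 with failure probability $\omega/2$. Skip $t_{\rm mix}\lceil\log_2(2N/\omega)\rceil$ transitions between updates. The retained transitions are jointly within $\omega/2$ of independent ones in total variation. □

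When every transition is used, we have a weaker bound. Its proof adapts the lagging argument of Bhandari et al. [2] and Srikant and Ying [15].

**Theorem 2** *Fix $\gamma,\beta,\varepsilon,\omega$ and $t_{\rm mix}$. There are constants $L$ and $C_*$ such that, under assumptions 1 and 2 and trajectory sampling, for all large $k$ and all $N\ge C_*k\log k$, L1TD with $\alpha=L/N$ satisfies $\mathrm{Err}_N\le\varepsilon$ with probability at least $1-\omega$.*

PROOF Let $\ell=t_{\rm mix}\lceil2\log_2k\rceil$ and $\kappa=\alpha k\ell$. For given $L$, a large $C_*$ makes $\kappa$ as small as we wish and ensures $\ell\le N$. Set $w_t=0$ for $t<0$, $f_t=w_{t-\ell}-w^*$ and $K=1+\beta+2W$. Define

$$B_t=|\delta_t(w_t)|+\beta,\qquad \hat B_t=K+|\varphi_t^Tf_t|+|\varphi_{t+1}^Tf_t|,\qquad G_t=\|w_t-w_{t-\ell}\|_1,$$

with $B_t=0$ for $t<0$. Then $G_t\le\alpha k\sum_{j=t-\ell}^{t-1}B_j$ and $B_t\le\hat B_t+2G_t$. If $\kappa\le1/4$, sums over $t<n$ therefore satisfy $\sum G_t^2\le\kappa^2\sum B_t^2$ and $\sum B_t^2\le4\sum\hat B_t^2$.

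Let $F_t(w)=(w-w^*)^T(\delta_t(w)\varphi_t-g(w^*))$. We have

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2+2\alpha F_t(w_t)+\alpha^2kB_t^2$$

and $F_t(w_t)-F_t(w_{t-\ell})\le G_t(B_t+2\hat B_t)$. By Cauchy-Schwarz,

$$\|w_n-w^*\|^2\le W^2+\alpha\sum_{t<n}\big(2F_t(w_{t-\ell})+20\kappa\hat B_t^2\big).$$

Suppose $\kappa\le(1-\gamma)/120$. For fixed $f_t$ and a stationary transition, (1) bounds the mean of the summand by $-(1-\gamma)\|\Phi f_t\|_\sigma^2+60\kappa K^2$. The true conditional law of the transition is within $k^{-2}$ of stationary, and the summand is $O(k(1+\|f_t\|^2))$ in absolute value.

Put $\Gamma=\max_{n\le N+\ell}E\|w_n-w^*\|^2$. For $n\le N+\ell$ we obtain

$$E\|w_n-w^*\|^2+\alpha(1-\gamma)\sum_{t<n}E\|\Phi f_t\|_\sigma^2\le W^2+120\kappa K^2L+O(L/k)(1+\Gamma).$$

For large $C_*$ and $k$, the right side is at most $W^2+1+(1+\Gamma)/2$. Hence both $\Gamma$ and the right side are at most $2W^2+3$. Taking $n=N+\ell$ gives $E\,\mathrm{Err}_N^2\le(2W^2+3)/((1-\gamma)L)$. Choose $L$ large and apply Markov's inequality. □

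## 4 Lower Bounds

In this section we build one family of processes that attains both exponents. It consists of short episodes. The irrelevant features are constant within an episode and are redrawn between episodes.

### 4.1 The Example

Let $k$ be a power of two, and index $k$ features by the binary strings $x$ of length $\log_2k$. A random *context* is drawn as follows.

1. Draw a *scale* $n$ among the powers of two with $1\le n\le k^{3/5}$. Scale $n\ge2$ has probability $\pi_n=\frac1{16}(n/k^{3/5})^{1/4}$. These sum to less than $1/2$, and scale $1$ has the remaining probability $\pi_1$.
2. Split $x=(x',x'')$, where $x'$ has $\log_2n$ bits. Draw a uniform string $h$ of $\log_2n$ bits, and $k/n$ independent fair signs $\zeta(x'')$.
3. Define $z\in\{\pm1\}^k$ by $z(x)=(-1)^{h\cdot x'}\zeta(x'')$.

At scale 1, $z$ is a uniform sign vector. Two contexts with the same $n$ and $h$ lie in a common subspace of dimension $k/n$. Such pairs will supply the rare large TD errors.

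The law of $z$ is invariant under the maps $z(x)\mapsto(-1)^{a\cdot x}z(x)$ and $z(x)\mapsto z(x\oplus a)$, for every string $a$. A matrix commuting with the first family is diagonal, and one commuting with both is a multiple of $I$. In particular $Ezz^T=I$. Likewise, if $\Pi$ projects onto the span of $N$ independent contexts, then taking traces gives

$$E\,\Pi\preceq(N/k)I. \tag{6}$$

The process $M_k$ has a parameter $q\in(0,1/2]$ and three kinds of state.

- The *hub* has reward 0. It moves to the goal with probability $q$. Otherwise it moves to a context state, with a new context and a fair sign $r$.
- The *goal* has reward 1 and moves to the hub.
- A *context state* has reward $r$. It moves to the hub with probability $1/2$. Otherwise it keeps its context and redraws $r$.

There are $k+1$ features. One is the indicator of the goal, with weight $\theta$. The others equal $z$ in context states and zero elsewhere, and have weight vector $u$.

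From every state, the chain is at the hub three steps later with probability at least $1/8$. Assumption 1 therefore holds with an absolute constant $t_{\rm mix}$. The goal has stationary mass $p=q/(3-q)$, and the context states have mass $p'=2(1-q)/(3-q)\ge2/5$. Thus $\Phi^T\Sigma\Phi=\mathrm{diag}(p,p'I)$, so the features are orthogonal and assumption 2 holds.

Here $b=(p,0)$ and $A=-\mathrm{diag}(p,\,p'(1-\gamma/2)I)$. Throughout this section $0<\beta\le p/2$. The fixed point is then $\theta^*=1-\beta/p\ge1/2$, $u^*=0$, and

$$\|\Phi w-\Phi w^*\|_\sigma^2=p(\theta-\theta^*)^2+p'\|u\|^2. \tag{7}$$

We use one part of the step size assumption in [13], and impose no summability condition.

**Assumption 3** *The step sizes are predetermined, positive and non-increasing. They may depend on $k$, $\beta$ and the process.*

**Theorem 3** *For every $\gamma\in[0,1)$ there are constants $q,c>0$ such that the following holds for all large powers of two $k$ and all $0<\beta\le p/2$. Under assumption 3, with probability at least $0.9$, L1TD on $M_k$ satisfies*

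$$\|\Phi w_t-\Phi w^*\|_\sigma\ge\sqrt p/4\quad\text{for every }t\le N,$$

*where $N=\lfloor ck^{3/5}\rfloor$ for independent sampling and $N=\lfloor ck\rfloor$ for trajectory sampling.*

We will show that step sizes large enough to move $\theta$ make $u$ blow up first. Assumption 3 is in force in sections 4.2–4.5.

### 4.2 Blow-Up

Let $z_t$ be the context vector of $s_t$, or zero at the hub and the goal, and let $X_t=z_t^Tu_t$. The update separates into

$$\theta_{t+1}=\Psi_{\alpha_t\beta}\big(\theta_t+\alpha_t\mathbf 1\{s_t=\text{goal}\}(1-\theta_t)\big), \tag{8}$$

$$u_{t+1}=\Psi_{\alpha_t\beta}\big(u_t+\alpha_t(r_t-\mu_tX_t)z_t\big). \tag{9}$$

Here $\mu_t=1-\gamma$ if $s_t'$ keeps the context, and $\mu_t=1$ otherwise. Thresholding moves $u$ by at most $\alpha_t\beta\sqrt k$ in norm, and moves $z_t^Tu$ by at most $\alpha_t\beta k$.

Fix $u_t$, $\mu_t$ and a context $z_t$. The two signs of $r_t$ give values of $z_t^Tu_{t+1}$ that differ by at least $2\alpha_tk(1-\beta)\ge\alpha_tk$. For at least one sign, therefore,

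$$|z_t^Tu_{t+1}|\ge\alpha_tk/2. \tag{10}$$

We say that a *blow-up* occurs at time $t$ if $\|u_t\|\ge\alpha_tk^3$. Under trajectory sampling we also require $s_t$ to be the hub.

**Lemma 2** *Let $k\ge4$ and $N\le k$, and let $\tau$ be the first blow-up time. With probability at least $1-2N/k$, we have $\|u_t\|\ge\alpha_\tau k^3/2$ for all $t$ with $\tau\le t\le N$.*

PROOF Suppose $\tau\le N$. The next $N$ contexts drawn are independent of $u_\tau$. By (6) and Markov's inequality, with conditional probability at least $1-2N/k$, the distance from $u_\tau$ to their span is at least $\|u_\tau\|/\sqrt2$. All TD increments to $u$ between times $\tau$ and $N$ lie in this span. Thresholding contributes a total displacement of at most $\alpha_\tau k^{3/2}$. Finally, $k^3/\sqrt2-k^{3/2}\ge k^3/2$. □

### 4.3 Independent Samples

**Lemma 3** *There is a constant $C_0\ge1$, depending only on $\gamma$, such that the following holds for large $k$ under independent sampling. Suppose that a scale $n$, a number $\rho>0$ and a time $t$ satisfy*

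$$\alpha_t^2k\ge\rho,\qquad n\rho^3\ge C_0,\qquad C_0\Big(\frac n{\pi_n^2}+\frac{\log k}{\log(1+\rho)}\Big)\le t\le k^{3/5}.$$

*Then a blow-up occurs at time $t$ with probability at least $0.97$.*

PROOF Put $\rho_i=\alpha_i^2k$, so that $\rho_i\ge\rho$ for $i\le t$. We use the Paley-Zygmund inequality in the following form: for a fixed vector $a$ and independent fair signs $\zeta$,

$$\Pr\big((\zeta^Ta)^2\ge\|a\|^2/2\big)\ge1/12. \tag{11}$$

*A large TD error.* Condition on the past at time $i$. With probability at least $\pi_n/5$, the state $s_i$ has a context of scale $n$ and (10) holds. Let $h$ be the string of this context, and put

$$a(x'')=\sum_{x'}(-1)^{h\cdot x'}u_{i+1}(x',x'').$$

Every context with the same $n$ and $h$ has $z^Tu_{i+1}=\zeta^Ta$. By (10) and Cauchy-Schwarz, $\|a\|^2\ge(\alpha_ik/2)^2(n/k)=\rho_in/4$.

By (11), with further conditional probability at least $\pi_n/(60n)$, the state $s_{i+1}$ has the same $n$ and $h$, with $X_{i+1}^2\ge\rho_in/8$ and $r_{i+1}X_{i+1}\le0$. The TD error then has magnitude at least $1+(1-\gamma)|X_{i+1}|$, and (9) gives

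$$\|u_{i+1}\|+\|u_{i+2}\|\ge(1-\gamma)\sqrt{\rho_{i+1}\rho_in/8}.$$

Let $j$ be the first time at which $\|u_j\|\ge\frac{1-\gamma}6\rho_j\sqrt n$. Each pair of steps produces such a time with conditional probability at least $\pi_n^2/(300n)$. There are $\lfloor t/4\rfloor$ disjoint pairs before time $t/2$, so $\Pr(j\le t/2)\ge0.99$ for large $C_0$.

Suppose $j\le t/2$, and let $H=\frac{1-\gamma}6C_0^{1/6}$. Since $n\rho^3\ge C_0$ and $n\rho\ge C_0^{1/3}$, we have $\|u_j\|\ge H\max(\sqrt{\rho_j},1/\sqrt\rho)$. With $m_i=\min(1,\rho_i)$, the displacement due to thresholding therefore satisfies

$$\beta\sqrt{\rho_i}\le m_i\|u_j\|/H\qquad(j\le i<t). \tag{12}$$

*Growth.* Let $I_i$ indicate that $s_i$ is a context state with $X_i^2\ge\|u_i\|^2/2$ and $r_iX_i\le0$. By (11) at scale 1, its conditional probability is at least $1/120$. Hence $\exp(-\sum_{i=j}^{l-1}(I_i-1/240))$ is a supermartingale in $l$. By the maximal inequality, with probability at least $1-e^{-5}$,

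$$\sum_{i=j}^{l-1}\Big(I_i-\frac1{240}\Big)\ge-5\qquad\text{for all }l\ge j. \tag{13}$$

The weights $m_i\in[0,1]$ are non-increasing. Summation by parts shows that (13) then also holds with each term multiplied by $m_i$.

Let $\chi_i=X_i^2/(k\|u_i\|^2)$, with $\chi_i=0$ if $u_i=0$. Since $E\chi_i\le1/k$, we have $\sum_{i<t}\chi_i\le1/8$ with probability at least $1-8t/k$. For large $k$, this event, (13) and $j\le t/2$ hold together with probability at least $0.97$. We work on their intersection.

Put $\nu=(1-\gamma)^2/4$. At a context state with TD error $\delta$,

$$\|u_i+\alpha_i\delta z_i\|^2\ge\|u_i\|^2-\frac{2X_i^2}k+\frac{\rho_i\delta^2}2\ge\|u_i\|^2(1-2\chi_i)(1+\nu\rho_iI_i).$$

The final bound holds trivially at the other states.

As long as $\|u_i\|\ge\|u_j\|/2$, the norm before thresholding is at least $\|u_j\|/4$. By (12), thresholding removes at most a fraction $4m_i/H$ of it. We also have

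$$\tfrac12\log(1+\nu\rho_i)\ge\tfrac\nu2\log(1+\rho_i)\ge\tfrac\nu8\big(\log(1+\rho)+m_i\big).$$

Choose $C_0$ so large that $8/H\le\nu/1920$. Using $\log(1-x)\ge-2x$ for $0\le x\le1/2$, we get

$$\log\frac{\|u_{i+1}\|}{\|u_i\|}\ge\frac\nu8I_i\log(1+\rho)+\frac\nu8m_i\Big(I_i-\frac1{240}\Big)-2\chi_i.$$

Summing, and applying the weighted form of (13),

$$\log\frac{\|u_l\|}{\|u_j\|}\ge\frac\nu8\log(1+\rho)\sum_{i=j}^{l-1}I_i-\frac12.$$

This implies $\|u_l\|\ge\|u_j\|/2$, so by induction it holds for all $j\le l\le t$.

At $l=t$, (13) shows that the sum is at least $t/480-5$, which is at least $t/1000$ for large $C_0$. Since $t\log(1+\rho)\ge C_0\log k$, enlarging $C_0$ once more gives $\|u_t\|\ge k^3\|u_j\|\ge\alpha_tk^3$. □

### 4.4 Samples from a Trajectory

Along a trajectory, the learner meets the same context again before thresholding has removed its effect. This permits a blow-up at much smaller step sizes.

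**Lemma 4** *Let $k\ge4$ and $K\ge16/(1-\gamma)$, and let the integer $\ell\ge1$ satisfy $((1-\gamma)K/2)^\ell\ge k^3$. Under trajectory sampling, if $\alpha_t\ge K/k$, then a blow-up occurs by time $t$ with probability at least*

$$1-\exp\big(-\lfloor t/(\ell+3)\rfloor\,2^{-\ell-4}\big).$$

PROOF Divide time into blocks of $\ell+3$ steps. In each block consider the following sequence of events:

1. The chain moves to the hub, if it is not already there.
2. It enters a new context $z$, at a time we call $j$.
3. It spends exactly $\ell+1$ steps in that context.
4. Inequality (10) holds at time $j$.

All features vanish at the hub, so $u_j$ does not depend on the new context or on $r_j$. The sequence therefore has conditional probability at least $2^{-\ell-4}$.

Suppose it occurs, and let $Y_i=|z^Tu_i|$. Then $Y_{j+1}\ge\alpha_jk/2\ge8/(1-\gamma)$. For $j<i\le j+\ell$, equation (9) and induction give

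$$Y_{i+1}\ge\alpha_ik\big((1-\gamma)Y_i-2\big)-Y_i\ge\frac{(1-\gamma)K}2\,Y_i.$$

The chain is at the hub at time $j+\ell+1$, and $\|u_{j+\ell+1}\|\ge Y_{j+\ell+1}/\sqrt k\ge\alpha_jk^3$. This is a blow-up. □

### 4.5 Proof of Theorem 3

We first find constants $t_0,C_1\ge1$, depending only on $\gamma$, for which the following sequence acts as a ceiling on the step sizes:

$$\bar\alpha_t=\begin{cases}k^{-2/5}, & t_0\le t<k^{1/3},\\ C_1k^{-2/5}t^{-1/3}, & k^{1/3}\le t\le k^{3/5}\quad\text{(independent sampling)},\\ C_1/k, & k^{1/3}\le t\le k\quad\text{(trajectory sampling)}.\end{cases}$$

Precisely, we claim that for large $k$, if $\alpha_t\ge\bar\alpha_t$, then a blow-up occurs by time $t$ with probability at least $0.97$.

For the first line under independent sampling, use lemma 3 with $n=1$ and $\rho=k^{1/5}$. Any $t_0\ge9C_0$ suffices. Under trajectory sampling, use lemma 4 with $K=k^{3/5}$ and $\ell=6$. Any $t_0\ge9\cdot2^{12}$ suffices.

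For the second line, let $n$ be the largest power of two with $512C_0\sqrt n\,k^{3/10}\le t$. For large $k$ it satisfies $1\le n\le k^{3/5}$, and it is at least a constant multiple of $t^2k^{-3/5}$. By the definition of $\pi_n$, we have $C_0n/\pi_n^2\le t/2$. Take $\rho=(C_0/n)^{1/3}\ge k^{-1/5}$. Then

$$\frac{C_0\log k}{\log(1+\rho)}=O(k^{1/5}\log k)\le t/2.$$

Also $\sqrt{\rho/k}\le C_1k^{-2/5}t^{-1/3}$ for a suitable $C_1$, so lemma 3 applies.

For the third line, use lemma 4 with $K=2^{13}/(1-\gamma)$ and $\ell=\lceil\frac14\log_2k\rceil$, and take $C_1\ge K$. The failure probability is $\exp(-\Omega(k^{1/12}/\log k))$. This proves the claim.

None of these constants depends on $q$ or $\beta$, so we may set $q=0.01/t_0$. The sum of $\bar\alpha_t$ over $t_0\le t\le N$ is at most $k^{-1/15}+\frac32C_1c^{2/3}$ for independent sampling, and at most $k^{-1/15}+C_1c$ for trajectory sampling. Choose $c\le0.01$ so that both are at most $1/4$ for large $k$.

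Let $t_1$ be the first time in $[t_0,N]$ with $\alpha_t\ge\bar\alpha_t$, or $N$ if there is none. With probability at least $0.99$, none of $s_0,\dots,s_{t_0-1}$ is the goal, and then $\theta_t=0$ for $t\le t_0$. By (8), $|\theta_{t+1}|\le|\theta_t|+\alpha_t$ whenever $\alpha_t\le1$. Hence $|\theta_t|\le1/4$ for all $t\le t_1$, and (7) gives the required error at these times.

If $t_1<N$, a first blow-up occurs at some time $\tau\le t_1$ with probability at least $0.97$. In that case $\alpha_\tau\ge\bar\alpha_{t_1}\ge1/k$. By lemma 2, outside a further event of probability at most $0.02$, we have $\|u_t\|\ge k^2/2$ for $t_1\le t\le N$. Equation (7) again gives the required error. The failure probabilities total at most $0.06$. □

### 4.6 The Modified Algorithm

The difficulty of $M_k$ is specific to L1TD. In L1TDAlt the noise is averaged before it meets the threshold, which keeps the irrelevant weights at zero. Steinhardt et al. [16] use this mechanism in streaming regression, and the first half of the next proof follows their idea.

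**Proposition 1** *Fix $\gamma$, $q$, $0<\beta\le p/2$, $\varepsilon$ and $\omega$. Run L1TDAlt on $M_k$ with $\eta=1$ and $\alpha=\beta^2/(4\log k)$, under either kind of sampling. For large $k$ and some $N=O(\log k)$, we have $\mathrm{Err}_N\le\varepsilon$ with probability at least $1-\omega$.*

PROOF Let $N=\lceil L/\alpha\rceil$. While $u=0$, the irrelevant coordinates of $v_t$ equal $\alpha\sum_{j<t}(1-\alpha)^{t-1-j}r_jz_j$. Given the vectors $z_j$, the rewards at context states are independent fair signs. By Hoeffding's inequality, a given coordinate of this sum exceeds $\beta$ in magnitude with probability at most $2e^{-\beta^2/(2\alpha)}=2k^{-2}$. Thus $u_t=0$ for all $t\le N$ with probability at least $1-2N/k$.

Now let $v_t$ denote the goal coordinate, and let $I_t$ indicate the goal. This coordinate stays in $[0,1]$, moves by at most $\alpha$ per step, and satisfies

$$v_{t+1}-v_t=\alpha f(v_t)+\alpha(I_t-p)(1-\theta_t),\qquad f(v)=p+(1-p)\Psi_\beta(v)-v.$$

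The function $f$ has slope at most $-p$ and vanishes at $v^*=\theta^*+\beta$. Therefore

$$E(v_{t+1}-v^*)^2\le(1-2p\alpha)E(v_t-v^*)^2+2\alpha E\big[(I_t-p)(1-\theta_t)(v_t-v^*)\big]+\alpha^2.$$

In the last expectation, replace $v_t$ and $\theta_t$ by their values $\lceil\alpha^{-1/2}\rceil$ steps earlier, or at time zero if that is later. This changes it by $O(\sqrt\alpha)$. By independence or mixing, it is therefore $o(1)$ as $k\to\infty$, uniformly in $t$.

It follows that $E(\theta_t-\theta^*)^2\le(1-2p\alpha)^t+o(1)$. The expected time average of $p(\theta_t-\theta^*)^2$ is thus at most $1/(2L)+o(1)$. Take $L$ large, and apply (7) and Markov's inequality. □

## 5 Related Work

When $\gamma=0$, L1TD is forward-backward splitting [4] for the Lasso, a form of the truncated gradient method [8]. Our theorems include this case. To our knowledge, the exponent $3/5$ and the linear lower bound on a rapidly mixing trajectory are new there as well.

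Lower bounds for sparse targets are known for rotation invariant algorithms [12, 17], and for methods whose iterates are linear in the observed gradients [9]. Soft-thresholding belongs to neither class, and theorem 1 shows that a bound linear in $k$ is false for it under our assumptions with independent samples. Logarithmic dependence on $k$ has been obtained in regression by non-Euclidean mirror descent [1] and by a variant of dual averaging [16]. Mahadevan and Liu [10] apply mirror descent to TD.

It is also known that proximal and projected stochastic gradient methods can fail to identify the support or the active constraints [3, 18]. Qiu et al. [14] prove identification for a normal map method whose update has the form of L1TDAlt. Those results concern identification in a fixed dimension, whereas ours concern value error as the dimension grows.

Nagaraj et al. [11] showed that discarding data can improve on constant step size gradient descent for least squares with Markovian samples. In our example the improvement is polynomial in the dimension at a constant mixing time, and it holds against all predetermined non-increasing step sizes. The use of a third moment to control a second, as in theorem 1, is familiar from queueing theory [6].

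## 6 Conclusion

For bounded rewards and features with $\Phi^T\Sigma\Phi\preceq I$, predetermined non-increasing step sizes, and a small fixed penalty and accuracy, the worst-case sample complexity of L1TD is $\Theta(k^{3/5})$ with independent transitions. Along a trajectory with bounded mixing time, it lies between order $k$ and order $k\log k$. L1TDAlt needs only $O(\log k)$ samples on the same hard example. Both the independence assumption in [13] and the choice between its two algorithms therefore matter when features are numerous.

Our upper bounds do not address the last iterate. Our lower bounds do not cover data-dependent step sizes or post-processing of the iterates. Corollary 1 shows that monotonicity cannot be dropped from the linear lower bound, since discarding a transition amounts to taking a step of size zero. Whether a non-monotone schedule can improve on $k^{3/5}$ remains open.
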